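# Secretive Coded Caching with Unequally Loaded Shared Caches: Helper Memory Beyond PDAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secretive coded caching with shared caches, $\Lambda$ helper caches of size $M$ are filled from $N$ files before the $K$ users are associated with them. Each user then receives a key of one file size. Let the helper loads be $L_1\ge L_2\ge\cdots$. No rate below $L_1$ is possible when $N>L_1$. If two or more helpers are occupied, the known schemes from placement delivery arrays (PDAs) reach this rate only when $M\ge(\Lambda-1)N$.

For integer $\mu=M/N$, we give one helper placement that achieves $\max\{L_1,(L_1+\cdots+L_{\mu+1})/\mu\}$ for every profile, and we extend it to rational $\mu$. A converse valid for all schemes shows that, as $N\to\infty$, this construction uses at most twice the least possible memory plus one library, for every profile and target rate.

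A second placement, which depends on $L_1/L_2$, achieves $L_1+L_2(N/M+L_2/L_1-1)^+$. When $L_2=\cdots=L_\Lambda$ and $N\ge K$, this rate is optimal up to $O(1/\Lambda)$ among schemes that secret-share each file separately, linearly or not, and use keys independent of the files and shares. Both constructions have subpacketization at least exponential in $\Lambda$.

## I. Introduction

Coded caching [1] uses stored content to serve several requests with one transmission. In the shared cache network of [2], several users read the same helper cache. In secretive coded caching [3], a user must learn nothing about the files it did not request. Meel and Rajan [4] combined these settings by giving each user a private key of one file size. Peter, Namboodiri and Rajan [5] showed that every PDA [6] gives a scheme for this model, with the scheme of [4] as a special case. They also proved a cut-set bound within a factor $\Lambda$ of their rate for $N\ge2K$.

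We ask how far these schemes can be improved when the helpers carry unequal loads. For $M\ge N>L_1$, the optimal rate lies between $L_1$ and $2L_1$. A constant factor in rate therefore says little in this range, and the informative quantity is the memory needed for a given rate. In this respect PDAs can lose an unbounded factor. For the profile $(2,1,\dots,1)$ they need $M\ge(\Lambda-1)N$ to reach rate $2$. We show that $M=2N$ suffices for every $\Lambda$, without knowing in advance which helper serves two users.

For dedicated caches, Fang, Liu and Kang determined the two end-points of the secretive trade-off [7] and the three-user trade-off [8]. Without secrecy, coded placement helps shared caches when the loads are known at placement [9]. Precoding with an MDS code helps in decentralized caching [10], and coded placement helps when some users are offline [11], [12]. To our knowledge, the rate of [4] is the best published one for the present model.

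Several of our tools come from earlier work. The generic precoding follows the idea of [10], [11]. Indexing packets by words, and letting each receiver change one coordinate, is familiar from [6] and from MDS array codes [13]. Lemma 2 and Theorem 2 extend the end-point arguments of [7]. The shifted demands in Theorem 4 are adapted from Yu, Maddah-Ali and Avestimehr [14].

### A. Contributions

- One helper placement, independent of the profile, achieves a closed-form rate for every profile (Theorem 1).
- A lower bound on memory holds for arbitrary schemes (Theorem 2). For large libraries it determines the least memory for every profile and rate, up to a factor of two and one library (Corollary 1).
- For one busy helper among equally loaded ones, we determine the whole trade-off as $\Lambda\to\infty$, for $N\ge K$ and within the class of file-wise schemes (Theorems 3 and 4). This class contains the schemes of [4], [5] and allows nonlinear sharing and arbitrary delivery.
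- In the same class, for $N\ge K$ and profiles with two load values, we determine the memory needed for rate $L_1$ as the number of lightly loaded helpers grows (Corollary 3).

Section II gives preliminaries and Section III the model. Section IV states the results. Sections V and VI contain the schemes and the lower bounds.

*Notations:* $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Entropies are measured in units of one file. Reduction of a matrix modulo a subspace is done column by column.

## II. Preliminaries

### A. Placement Delivery Arrays

A $(\Lambda,F,Z,S)$ PDA [6] is an $F\times\Lambda$ array with $Z$ stars in each column, whose other entries use all the integers in $[S]$. Two equal integers must lie in different rows and columns, and the other two corners of their rectangle must be stars. The scheme of [5] obtained from such an array has

$$\frac MN=\frac Z{F-Z},\qquad R=\frac1{F-Z}\sum_{a\in[S]}\max\{L_\lambda: a\text{ occurs in column }\lambda\},\tag{1}$$

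where $L_\lambda$ is the load of the helper assigned to column $\lambda$.

### B. Generic Matrices

We choose matrices over the algebraic closure of $\mathbb F_2$. A property holds *generically* if it holds whenever some fixed nonzero polynomial in the entries does not vanish. Finitely many generic properties hold together at some point, and the entries of that point lie in a finite field $\mathbb F$.

Suppose a homogeneous linear system has coefficients that are polynomials in the entries. If it has only the zero solution at one point, then it does so generically, because one of its maximal minors is a nonzero polynomial.

**Lemma 1.** Let $q,\beta,e,v,D,m,c$ be positive integers and put $\omega=\beta e$. Assume

$$v\le D,\qquad v\le qe,\qquad q\mid v,\qquad v\mid q\omega,\qquad m\omega\le c(v-\omega).$$

For $g,i,j\in\mathbb Z_q$, take generic matrices $\mathbf F_g$ of size $D\times e$, $\mathbf C_{ij}$ of size $m\times c$, and $\mathbf H$ of size $D\times(D-v)$. Put $\mathbf G_i=[\mathbf F_i\ \cdots\ \mathbf F_{i+\beta-1}]$. Then the system

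$$\sum_{i\in\mathbb Z_q}\mathbf G_i\mathbf a_i\mathbf C_{ij}=\mathbf G_j\mathbf b_j+\mathbf H\mathbf b'_j,\qquad j\in\mathbb Z_q,\tag{2}$$

in the matrices $\mathbf a_i,\mathbf b_j,\mathbf b'_j$ has only the zero solution. If $D=v=qe$, the same holds for every invertible $[\mathbf F_0\ \cdots\ \mathbf F_{q-1}]$ and generic $\mathbf C_{ij}$.

*Proof.* It suffices to find one good choice. Let $\mathbf H$ consist of the last $D-v$ unit vectors, and let the last $D-v$ rows of each $\mathbf F_g$ be zero. Those rows of (2) give $\mathbf b'_j=0$.

Put $e'=v/q\le e$ and $\beta'=\omega/e'$. Then $\beta'$ is an integer with $\beta\le\beta'<q$. Divide the first $v$ rows into $q$ classes of size $e'$, indexed by $\mathbb Z_q$. Allow $\mathbf F_g$ to be nonzero only in classes $g,\dots,g+\beta'-\beta$. Then $\mathbf G_i$ is supported on the $\omega$ rows in classes $i,\dots,i+\beta'-1$.

All diagonal entries of this $\omega\times\omega$ submatrix are allowed, since

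$$0\le\lfloor x/e'\rfloor-\lfloor x/e\rfloor\le\beta'-\beta\qquad(0\le x<\omega).$$

The left inequality follows from $e'\le e$, and the right one is the left one applied to $\omega-1-x$. The allowed entries are distinct variables, so we can choose them to make all $q$ submatrices invertible.

Fix a row in class $g$, and let $I=\{g-\beta'+1,\dots,g\}$. Let $\mathbf y_i$ be this row of $\mathbf G_i\mathbf a_i$. It vanishes for $i\notin I$, and (2) gives

$$\sum_{i\in I}\mathbf y_i\mathbf C_{ij}=0\qquad(j\notin I).$$

These are $(q-\beta')c$ equations in $\beta'm$ unknowns, with independent generic coefficients. Since $(q-\beta')/\beta'=(v-\omega)/\omega\ge m/c$, all $\mathbf y_i$ vanish. Hence $\mathbf a_i=0$ for all $i$, and then $\mathbf b_j=0$.

For the last statement, change basis so that $[\mathbf F_0\ \cdots\ \mathbf F_{q-1}]$ is the identity, and apply the preceding paragraph with $\beta'=\beta$. ∎

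## III. Problem Setup

We use the model of [4], [5]. A server holds $N$ independent uniform files $W_1,\dots,W_N$ of equal, sufficiently large size. It also has private randomness. Put $\mu=M/N$. There are four phases.

1. *Helper cache placement.* Helper $\lambda\in[\Lambda]$ stores $Z_\lambda$, of size at most $M$.
2. *User-to-cache association.* Each user $k\in[K]$ joins a helper $\lambda_k$. Let $\mathcal U_\lambda$ be the set of users at helper $\lambda$, and $L_\lambda=|\mathcal U_\lambda|$. We now rename the helpers so that $L_1\ge\cdots\ge L_\Lambda$, and set $L_\lambda=0$ for $\lambda>\Lambda$.
3. *User cache placement.* User $k$ receives a key $\mathcal Z_k$ of size at most $1$.
4. *Delivery.* For a demand vector $\mathbf d\in[N]^K$, the server broadcasts $X$, of size at most $R$.

For every user $k$ and every $\mathbf d$, we require

$$I(W_{[N]};Z_{\lambda_k},\mathcal Z_k)=0,\tag{3}$$

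$$H(W_{d_k}\mid X,Z_{\lambda_k},\mathcal Z_k)=0,\tag{4}$$

$$I(W_{[N]\setminus\{d_k\}};X,Z_{\lambda_k},\mathcal Z_k)=0.\tag{5}$$

A rate is achievable for a profile $(L_1,\dots,L_\Lambda)$ if one helper placement attains it for every association with that profile. The lower bounds in Section VI hold even when the association is known in advance.

**Definition 1.** A scheme is *file-wise* if there are independent pairs $\Omega_n=(W_n,V_n)$, $n\in[N]$, such that:

- $Z_\lambda=(Z_{\lambda,n})_{n\in[N]}$, where $Z_{\lambda,n}$ is a function of $\Omega_n$ with $H(Z_{\lambda,n})\le\mu$;
- the tuple of all keys is independent of $(\Omega_1,\dots,\Omega_N)$.

No linearity is assumed, and the delivery is unrestricted.

The schemes of [4], [5], and both schemes below, are file-wise.

## IV. Main Results

We begin with the limitation of PDAs.

**Proposition 1.** Let $L_2\ge1$. If the rate in (1) equals $L_1$ for every association with the given profile, then $M\ge(\Lambda-1)N$.

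*Proof.* The $F-Z$ integers in the column of the busiest helper already contribute $L_1$. So every integer in the column of the second busiest helper also occurs in that column. Any ordered pair of helpers can play these roles, so all columns contain the same integers. The rectangle condition then allows at most one integer in each row. Thus $F\ge\Lambda(F-Z)$, which is the claim. ∎

**Theorem 1.** For every rational $\mu>0$ there is a helper placement, depending only on $\mu$, $\Lambda$ and $K$, that achieves

$$R=\max\Big\{L_1,\ \frac1\mu\int_0^{1+\mu}L_{\lceil x\rceil}\,dx\Big\}\tag{6}$$

for every profile. For integer $\mu$, the integral is $L_1+\cdots+L_{\mu+1}$.

**Theorem 2.** Let $N>L_1$. Every scheme satisfies $R\ge L_1$ and

$$M+L_1\ge\sum_{j\ge2:\ L_j>0}\Big\lfloor\frac{N-1-L_1}{L_j}\Big\rfloor\big(L_1+\cdots+L_j-(j-1)R\big)^+.\tag{7}$$

For $R\ge L_1$, let $\mu_R$ be the unique positive solution of $\int_0^{1+\mu}L_{\lceil x\rceil}\,dx=\mu R$.

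**Corollary 1.** Fix any profile, a rational $R\ge L_1$, and $N\ge2L_1$. The least memory $M^*$ that achieves rate $R$ satisfies

$$\frac{(N-2L_1)(\mu_R-1)}2-L_1\le M^*\le N\mu_R .$$

In particular, $\mu_R\le2\liminf_{N\to\infty}M^*/N+1$.

For the profile $(6,5,4,3,2,1)$ studied in [5], Theorem 1 reaches the optimal rate $6$ at $M=3N$, whereas PDAs need $5N$. For $(\Lambda,\Lambda-1,\dots,1)$, we have $\sqrt{2\Lambda}-1\le\mu_{L_1}\le\sqrt{2\Lambda}$. The least memory for rate $L_1$ is then of order $N\sqrt\Lambda$ for large $N$, against $(\Lambda-1)N$ for PDAs.

The next two results concern one busy helper. For $s\ge2$ with $L_s\ge1$, define $\theta_s$ by

$$\frac1{\theta_s}=\frac1\mu+\frac{L_s}{L_1}.$$

**Theorem 3.** For every rational $\mu>0$ and every profile with $L_2\ge1$, a file-wise scheme achieves

$$R=L_1+L_2\Big(\frac1{\theta_2}-1\Big)^+.\tag{8}$$

Its placement uses the ratio $L_1/L_2$, but not the identity of the busiest helper.

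**Theorem 4.** Let $N\ge K$ and $\mu>0$. For every $s\ge2$ with $L_s\ge1$, every file-wise scheme satisfies

$$R\ge L_1+L_s\Big(\frac1{\theta_s+1/s}-1\Big)^+.\tag{9}$$

This holds even if the keys may have any size.

**Corollary 2.** Let $N\ge K$, let $\mu>0$ be rational, and let $L_2=\cdots=L_\Lambda\ge1$. The optimal file-wise rate is at most

$$L_1+L_2\Big(\frac NM+\frac{L_2}{L_1}-1\Big)^+,$$

and it is below this value by at most $L_2/(\Lambda\theta_2^2)$.

*Proof.* Compare (8) with (9) for $s=\Lambda$. ∎

For this profile, (1) equals $L_1-L_2+L_2S/(F-Z)$. Applying Theorem 4 to the PDA scheme with one user per helper gives $S/(F-Z)\ge(\frac{\mu}{1+\mu}+\frac1\Lambda)^{-1}$. Hence the best rate from PDAs tends to $L_1+L_2/\mu$ as $\Lambda\to\infty$, and [4] attains this limit. The largest asymptotic saving available to a file-wise scheme is therefore exactly

$$L_2\min\Big\{\frac NM,\ 1-\frac{L_2}{L_1}\Big\}.$$

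For example, take $\Lambda=20$, the profile $(2,1,\dots,1)$, and $M=N\ge21$. PDAs give $31/11\approx2.82$, Theorem 3 gives $2.5$, and (9) exceeds $2.39$.

**Corollary 3.** Let $N\ge K$ and $L_1=\cdots=L_r>L_{r+1}=\cdots=L_\Lambda=L\ge1$. The least $\mu$ at which a file-wise scheme achieves rate $L_1$ satisfies

$$r-1+\frac1{1-L/L_1+1/(\Lambda-r)}\le\mu\le r-1+\frac1{1-L/L_1}.$$

## V. Secretive Coded Caching Schemes for Unequal Loads

Theorems 1 and 3 use the same four phases, with different subspaces.

### A. Helper Cache Placement Phase

Fix integers $q,w,\ell$ and $D=(1+\mu)w$. For each helper $\lambda$ and each $i\in\mathbb Z_q$, we will choose a $w$-dimensional subspace $\mathcal B_{\lambda,i}\subset\mathbb F^D$ that projects isomorphically onto the first $w$ coordinates.

Split each file into $q^\Lambda$ pieces of $w\ell$ symbols, indexed by $z\in\mathbb Z_q^\Lambda$. Form a $D\times\ell$ matrix $\mathbf S_n(z)$ whose first $w$ rows hold piece $z$ of $W_n$. Its other entries are independent and uniform. Helper $\lambda$ stores

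$$\mathbf S_n(z)\bmod\mathcal B_{\lambda,z_\lambda}\qquad\text{for all }n,z.$$

This takes $\mu w\ell$ symbols per piece, so the memory is $\mu N$.

Each $\mathcal B_{\lambda,i}$ is the graph of a linear map on $\mathbb F^w$. A stored coset is therefore represented by the random rows minus a linear function of the file rows. Hence $Z_\lambda$ is independent of the library.

### B. Delivery Phase

Let $\mathbf S^\lambda(z)$ be the $D\times L_\lambda\ell$ matrix obtained by concatenating $\mathbf S_{d_k}(z)$ over $k\in\mathcal U_\lambda$. Write $z^{\lambda\to i}$ for $z$ with coordinate $\lambda$ replaced by $i$. The server computes

$$\mathbf Y(z)=\sum_{\lambda}\sum_{i\in\mathbb Z_q}\mathbf S^\lambda(z^{\lambda\to i})\,\mathbf C^\lambda_{i,z_\lambda}.\tag{10}$$

The matrices $\mathbf C^\lambda_{ij}$ have size $L_\lambda\ell\times c$. They depend on the association but not on $\mathbf d$.

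Each of the $c$ columns is assigned a *type* $h\ge0$. A column of type $h$ is reduced modulo $\mathcal B_{1,z_1}+\cdots+\mathcal B_{h,z_h}$. This sum will be direct, so the reduced column takes $(1+\mu-h)w$ symbols. Let $Y$ list all reduced columns.

The server broadcasts $X=Y+T$, where $T$ is an independent uniform vector. If there are $c_h$ columns of type $h$, the rate is

$$R=\frac1\ell\sum_h c_h(1+\mu-h).\tag{11}$$

### C. Decoding

Treat the $K$ requested arrays $\mathbf S_{d_k}(\cdot)$ as separate variables. We need $\mathbf S^\lambda$ to be a linear function of $Y$ and of the cosets of these arrays stored at helper $\lambda$. Equivalently, $\mathbf S^\lambda$ must vanish whenever $Y$ and these cosets vanish.

Suppose they vanish. In (10), a term belonging to another helper leaves coordinate $\lambda$ unchanged, so its columns lie in $\mathcal B_{\lambda,z_\lambda}$. Fix the other coordinates of $z$, and put $\mathbf s_i=\mathbf S^\lambda(z^{\lambda\to i})$. Then:

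- **(a)** the columns of $\mathbf s_i$ lie in $\mathcal B_{\lambda,i}$, for every $i$;
- **(b)** for every $j$, each type-$h$ column of $\sum_i\mathbf s_i\mathbf C^\lambda_{ij}$ lies in $\mathcal B_{\lambda,j}+\sum_{\lambda'\in[h]\setminus\{\lambda\}}\mathcal B_{\lambda',z_{\lambda'}}$.

It suffices to show that (a) and (b) force all $\mathbf s_i=0$. We do this generically in Sections V-E and V-F. There are finitely many associations, helpers and words $z$, so one choice of subspaces serves all of them.

### D. User Cache Placement Phase and Proof of Secrecy

Linear decodability gives

$$W_{d_k}=\mathbf A_kY+\phi_{k,\mathbf d}(Z_{\lambda_k}),$$

where $\mathbf A_k$ does not depend on $\mathbf d$ and its output has the size of one file. This identity also holds when requests repeat. Give user $k$ the key $\mathcal Z_k=\mathbf A_kT$. Then (3) holds, and

$$W_{d_k}=\mathbf A_kX-\mathcal Z_k+\phi_{k,\mathbf d}(Z_{\lambda_k}),$$

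which gives (4).

The same identity shows that the user's whole view is a function of $(X,Z_{\lambda_k},W_{d_k})$. Now $X$ is independent of all the arrays $\mathbf S_n$, and $Z_{\lambda_k}$ is independent of the library. This proves (5).

### E. Proof of Theorem 1

If $\Lambda<\lceil\mu\rceil$, add fictitious helpers that no user joins. Choose $q\ge1+\mu$ so that $q/(1+\mu-h)$ is an integer for all integers $0\le h\le\mu$. Choose $w$ so that $w/q$ and $\mu w/q$ are integers. Let the $\mathcal B_{\lambda,i}$ be the column spaces of separate generic $D\times w$ matrices.

Let $R$ be given by (6) and put $p=\lceil\mu\rceil+1$. Since $\int_0^{1+\mu}(R-L_{\lceil x\rceil})\,dx\ge R$, there is a rational $\tau\in(0,1]$ such that the numbers $\sigma_j=\tau(R-L_j)$ satisfy

$$\int_0^{1+\mu}\sigma_{\lceil x\rceil}\,dx=R.$$

They are nonnegative and nondecreasing. With $\sigma_0=0$, use

$$c_h=\ell(\sigma_{h+1}-\sigma_h),\qquad 0\le h<p.$$

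Choose $\ell$ so that all $c_h$ and $\mu c_h$ are integers, for each of the finitely many profiles. Because $\ell\sigma_{\lceil x\rceil}=\sum_{h<x}c_h$ on $(0,1+\mu]$, the rate (11) equals $R$.

Fix a helper $\lambda$ and a type $h$. Put $h'=|[h]\setminus\{\lambda\}|$, and suppose $h'<\mu$. Apply Lemma 1 with $\beta=1$, $e=w$ and $v=(1+\mu-h')w$. Here $\mathbf F_i$ generates $\mathcal B_{\lambda,i}$, and $\mathbf H$ consists of the generators of the other $h'$ subspaces in (b). The lemma shows that the $c_h$ columns of type $h$ can deliver any $c_h(\mu-h')$ or fewer columns of $\mathbf S^\lambda$.

We have $h'=h-1$ if $\lambda\le h$, and $h'=h$ otherwise. Summing over types and using (11),

$$\sum_hc_h(\mu-h')^+\ge\ell R-\sum_{h<\lambda}c_h=\ell\big(R-\sigma_{\min\{\lambda,p\}}\big)\ge\ell L_\lambda .$$

So we can partition the columns of $\mathbf S^\lambda$ into groups, one for each type, that respect these limits. Let each group enter only the columns of its own type, with generic coefficients. Then (a) and (b) force every group to vanish. ∎

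### F. Proof of Theorem 3

Write $\theta=\theta_2$. If $\theta\ge1$, the second term of (6) is at most $L_1/\theta\le L_1$, so Theorem 1 suffices. Assume $\theta<1$. The definition of $\theta$ gives

$$\frac\mu{1+\mu}\le\theta<\mu.\tag{12}$$

Choose $q$ so that $\theta q$, $q/(1+\mu)$ and $q\theta/\mu$ are integers, and put $\beta=(1-\theta)q$. Define

$$\Gamma=\mathbb Z_q^\Lambda\times[e_0],\qquad \Gamma_{\lambda,i}=\{g\in\Gamma: g_\lambda\in\{i,\dots,i+\beta-1\}\}.$$

Let $w=|\Gamma_{\lambda,i}|=(1-\theta)|\Gamma|$, where $e_0$ is chosen to make $w/q$ and $\mu w/q$ integers. Take generic vectors $\mathbf f_g\in\mathbb F^D$ for $g\in\Gamma$, and put

$$\mathcal B_{\lambda,i}=\operatorname{span}\{\mathbf f_g:g\in\Gamma_{\lambda,i}\}.$$

Use $c=\ell L_1/\mu$ columns in total. Give type $0$ to $c_0=\ell L_2(1/\theta-1)$ of them and type $1$ to the rest. We have $c_0\le c$ because $1/\theta-1\le1/\mu$. Choose $\ell$ to make $c$ and $c_0$ integers, and let all $\mathbf C^\lambda_{ij}$ be generic. By (11), the rate is $(c\mu+c_0)/\ell$, which is (8).

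*Helper 1.* Group all the vectors $\mathbf f_g$ into $q$ matrices according to $g_1$. Apply Lemma 1 with $\mathbf H$ empty and

$$v=(1+\mu)w,\qquad qe=\frac w{1-\theta},\qquad\omega=w.$$

The condition $v\le qe$ follows from (12). Also $c(v-\omega)/\omega=c\mu=\ell L_1$. Hence all $\mathbf s_i=0$.

*Helper $\lambda\ne1$, first step.* Let $\mathbf H$ consist of the vectors indexed by $\Gamma_{1,z_1}$, and group the remaining vectors according to $g_\lambda$. By (a), we can write $\mathbf s_i=\mathbf G_i\mathbf a_i+\mathbf s'_i$, where the columns of $\mathbf s'_i$ lie in

$$\mathcal D_i=\operatorname{span}\{\mathbf f_g:g\in\Gamma_{\lambda,i}\cap\Gamma_{1,z_1}\}.$$

By (b), applied to all $c$ columns, the $\mathbf a_i$ satisfy a system of the form (2) with

$$v=\mu w,\qquad qe=\frac{\theta w}{1-\theta},\qquad\omega=\theta w.$$

Again $v\le qe$ by (12), and $c(v-\omega)/\omega=c(\mu/\theta-1)=\ell L_2\ge\ell L_\lambda$. Lemma 1 gives $\mathbf a_i=0$. So the columns of $\mathbf s_i$ lie in $\mathcal D_i$.

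*Helper $\lambda\ne1$, second step.* The set $\Gamma_{\lambda,j}\cup\Gamma_{1,z_1}$ has $(1+\theta)w\le D$ elements, so its vectors are independent. Hence $\mathcal B_{\lambda,j}\cap\mathcal B_{1,z_1}=\mathcal D_j$. By (b), the type-$0$ columns of $\sum_i\mathbf s_i\mathbf C^\lambda_{ij}$ now lie in $\mathcal D_j$.

Work inside $\mathcal B_{1,z_1}$, and group its basis according to $g_\lambda$. The last statement of Lemma 1 applies with $v=qe=w$ and $\omega=(1-\theta)w$. Since $c_0(v-\omega)/\omega=\ell L_2\ge\ell L_\lambda$, all $\mathbf s_i=0$. ∎

### G. Example: Profile $(2,1,\dots,1)$ with $M=2N$

Here the construction can be made explicit, with $q=D=3$ and $w=\ell=1$. Choose $3\Lambda$ distinct field elements $x_{\lambda,i}$. Let $\mathcal B_{\lambda,i}$ be spanned by $\mathbf b_{\lambda,i}=(1,x_{\lambda,i},x_{\lambda,i}^2)^T$. Any three of these vectors are independent.

Suppose the two users of helper 1 request files $n$ and $n'$, and the user of helper $\lambda\ge2$ requests $n_\lambda$. With $\mathbf e_\lambda$ the unit vectors of $\mathbb Z_3^\Lambda$, the server encrypts and sends

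$$\mathbf S_n(z+\mathbf e_1)+\mathbf S_{n'}(z+2\mathbf e_1)+\sum_{\lambda\ge2}\mathbf S_{n_\lambda}(z+\mathbf e_\lambda)\pmod{\mathbf b_{1,z_1}}.$$

This takes two symbols for each $z$, so the rate is $2$.

After removing what helper 1 stores, two unknowns remain: the coefficients of $\mathbf b_{1,z_1+1}$ and $\mathbf b_{1,z_1+2}$. Both can be read modulo $\mathbf b_{1,z_1}$. At helper $\lambda\ge2$, reducing further modulo $\mathbf b_{\lambda,z_\lambda}$ leaves one unknown, the coefficient of $\mathbf b_{\lambda,z_\lambda+1}$, and it too can be read. Each user's key unlocks only its own coefficient.

## VI. Lower Bounds and Order-Optimality

### A. Arbitrary Schemes

Let $\widehat Z_\lambda$ consist of $Z_\lambda$ and the keys of all users in $\mathcal U_\lambda$.

**Lemma 2.** Let $N\ge2$. For every occupied helper, $\widehat Z_\lambda$ is independent of $W_{[N-1]}$.

*Proof.* If $L_\lambda=1$, use (3). Otherwise, suppose that users $a,b\in\mathcal U_\lambda$ request different files. Conditions (4) and (5) for $b$ show that $W_{d_a}$ is independent of $(X,Z_\lambda,W_{[N]\setminus\{d_a\}})$. User $a$ decodes this file with a key of entropy at most one. Therefore

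$$H(\mathcal Z_a\mid X,Z_\lambda,W_{[N]\setminus\{d_a\}})=1,\qquad H(\mathcal Z_a\mid X,Z_\lambda,W_{d_a})=0.\tag{13}$$

The second equality holds because $I(\mathcal Z_a;W_{d_a}\mid X,Z_\lambda)=1\ge H(\mathcal Z_a)$.

Fix $k\in\mathcal U_\lambda$. Let $k$ request $W_N$ and let everyone else request $W_1$. By the second equality in (13), the other keys at this helper are functions of $(X,Z_\lambda,W_1)$. By the first, $\mathcal Z_k$ has entropy one given $Z_\lambda$, $W_{[N-1]}$ and those other keys.

This holds for every $k\in\mathcal U_\lambda$. So the $L_\lambda$ keys are jointly independent of $(Z_\lambda,W_{[N-1]})$. Since $Z_\lambda$ is independent of the files, the lemma follows. ∎

*Proof of Theorem 2.* Put $W_0=W_{[L_1]}$. Say that a helper makes a *default request* if its users request distinct files from $W_0$. If helper $k$ does so, Lemma 2 and (4) give

$$H(X\mid\widehat Z_k,W_0)\le H(X\mid\widehat Z_k)-L_k\le R-L_k.\tag{14}$$

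In particular, $R\ge L_1$.

For each occupied helper $j\ge2$, choose an integer $0\le t_j\le(N-1-L_1)/L_j$. Let $\mathbf X_j$ be a list of $t_j$ transmissions in which the users of helper $j$ request $t_jL_j$ distinct files with indices in $\{L_1+1,\dots,N-1\}$. In these transmissions, all other helpers make default requests.

For $k\ge2$, the pair $(\mathbf X_k,\widehat Z_k)$ determines those $t_kL_k$ files. They are independent of $(\widehat Z_k,W_0)$ by Lemma 2. Using (14),

$$\begin{aligned}
H(\mathbf X_k\mid\mathbf X_{>k},W_0)&\ge H(\mathbf X_k\mid\mathbf X_{>k},W_0,\widehat Z_k)\\
&\ge t_kL_k-H(\mathbf X_{>k}\mid W_0,\widehat Z_k)\\
&\ge t_kL_k-(R-L_k)\sum_{j>k}t_j .
\end{aligned}$$

On the other hand, (14) for helper 1 gives

$$H(\mathbf X_{\ge2}\mid W_0)\le M+L_1+(R-L_1)\sum_{j\ge2}t_j.$$

Summing the first inequality over $k$ and comparing, we obtain

$$M+L_1\ge\sum_{j\ge2}t_j\Big(L_j-\sum_{k<j}(R-L_k)\Big).$$

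Take $t_j$ maximal when its coefficient is positive, and zero otherwise. This gives (7). ∎

*Proof of Corollary 1.* Put $E(x)=\int_0^x(1-L_{\lceil y\rceil}/R)\,dy$. This function is convex, nondecreasing and unbounded, with $E(0)=0$ and $E(1)<1$. So there is a unique $x^*>1$ with $E(x^*)=1$, and $x^*=1+\mu_R$ is rational. Theorem 1 gives the upper bound.

By convexity, $E(x)\le x/x^*$ on $[0,x^*]$. For each integer $2\le j<x^*$, we have $L_j>0$ and

$$\frac{L_1+\cdots+L_j-(j-1)R}{L_j}=\frac{1-E(j)}{1-E(j)+E(j-1)}\ge\frac{x^*-j}{x^*-1}.$$

The right-hand sides sum to $\sum_{i\ge1}(1-i/\mu_R)^+$. This is at least $(\mu_R-1)/2$, because the trapezoid rule overestimates the integral of a convex function. Finally, the floor in (7) is at least $(N-2L_1)/L_j$. ∎

### B. File-Wise Schemes

*Proof of Theorem 4.* Write $L=L_s$ and $n=s-1$. Choose $n$ disjoint blocks of $L$ files each, and $L_1$ further *reserved* files. This is possible because $N\ge K$.

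Let $\Omega^v$ collect the pairs $\Omega$ of the files in block $v$. For $0\le v\le n$, let $Q_v$ consist of all keys and all pairs outside blocks $1,\dots,v$. Thus $Q_{v-1}=(Q_v,\Omega^v)$. Definition 1 and (3) give

$$H(Z_\lambda\mid Q_v)\le v\mu L.\tag{15}$$

They also show that, for an occupied helper $\lambda$, the files in blocks $1,\dots,v$ are independent of $(Z_\lambda,Q_v)$.

For $u\in[n]$, let $X_u$ answer the following demand. The users of helper 1 request the reserved files, one each. For each $k$ with $u\le k\le n$, some $L$ users of helper $k+1$ request the files of block $k+1-u$. The other requests are arbitrary.

*Step 1: a telescoping inequality.* For $0\le u\le k\le n$, put

$$J_k(u)=I(Z_{k+1};X_{[u]}\mid Q_{k-u}).$$

Then $J_k(0)=0$, and $J_k(u)\le(k-u)\mu L$ by (15). For $1\le u\le k$ and $v=k+1-u$, expand $I(X_{[u]};\Omega^v,Z_{k+1}\mid Q_v)$ in two ways:

$$\begin{aligned}
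I(X_{[u]};\Omega^v\mid Q_v)+J_k(u)&=I(X_{[u]};Z_{k+1}\mid Q_v)+I(X_{[u]};\Omega^v\mid Z_{k+1},Q_v)\\
&\ge J_k(u-1)+L.
\end{aligned}\tag{16}$$

The last step holds because the files of block $v$ are independent of $(Z_{k+1},Q_v)$ and can be decoded once $X_u$ is added.

Fix $u_0\in\{0,\dots,n\}$, and sum (16) over $k\in[n]$ and $1\le u\le\min\{k,u_0\}$. For fixed $u$, the index $v$ runs from $1$ to $s-u$. By the chain rule, the terms $I(X_{[u]};\Omega^v\mid Q_v)$ then sum to at most

$$\eta_u:=H(X_{[u]}\mid Q_{s-u}).$$

For fixed $k$, the $J_k$ terms telescope, leaving at most $(k-u_0)^+\mu L$ on the left. Since $\min\{k,u_0\}=k-(k-u_0)^+$, we get

$$\sum_{u=1}^{u_0}\eta_u+\sum_{u=u_0+1}^{n}(s-u)(1+\mu)L\ge L\binom s2.\tag{17}$$

*Step 2: the busiest helper.* Put $\Delta=R-L_1$. The reserved files are independent of $Z_1$ and the keys, and they can be decoded once $X_u$ is added. They are also contained in every $Q_v$. Hence $0\le H(X_u\mid Z_1,Q_v)\le\Delta$. With (15) and the trivial bound $\eta_u\le uR$, this gives

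$$\eta_u\le u\Delta+\min\{uL_1,(s-u)\mu L\}.\tag{18}$$

*Step 3: evaluation.* If $\mu\Delta>L_1$, then $\Delta>L/\mu\ge L(1/\theta_s-1)$, and (9) follows. So assume $\mu\Delta\le L_1$.

Take $u_0$ to be the largest $u\le n$ with $u\Delta\le(s-u)L$. For $u>u_0$, we then have $(s-u)\mu L\le uL_1$. By (18), the term with index $u$ in (17) is at most $s\,\psi(u/s)$ in both sums, where

$$\psi(x)=\min\{xL_1,(1-x)\mu L\}+\min\{x\Delta,(1-x)L\}.$$

The function $\psi$ is concave and vanishes at $0$ and $1$. Hence $\sum_{u=1}^{s-1}\psi(u/s)\le s\int_0^1\psi$. Using $\int_0^1\min\{xa,(1-x)b\}\,dx=\frac{ab}{2(a+b)}$, we obtain

$$\theta_s+\frac\Delta{\Delta+L}\ge1-\frac1s.$$

Together with $\Delta\ge0$, this is (9). ∎

*Proof of Corollary 3.* For the upper bound, use Theorem 1 and

$$\int_0^{1+\mu}(L_1-L_{\lceil x\rceil})\,dx\ge(1+\mu-r)(L_1-L).$$

For the lower bound, repeat Step 1 with $n=\Lambda-r$ and $s=n+1$. The lightly loaded helpers take the role of helpers $2,\dots,s$, and each of the $r$ busy helpers requests the reserved files. Since $R=L_1$, Step 2 shows that any transmission in which busy helper $j$ requests the reserved files is a function of $(Z_j,Q_v)$.

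Fix $u$ and put $v=s-u$. For $2\le j\le r$, let $\mathbf X'_j$ list transmissions in which a user of helper $j$ requests each file of blocks $1,\dots,v$ in turn. In these transmissions, the other busy helpers request the reserved files.

The list $X_{[u]}$ and all the lists $\mathbf X'_j$ are functions of $(Z_1,Q_v)$. Moreover, $X_{[u]}$ and $\mathbf X'_2,\dots,\mathbf X'_{j-1}$ are functions of $(Z_j,Q_v)$. Therefore

$$\begin{aligned}
v\mu L&\ge H(X_{[u]},\mathbf X'_2,\dots,\mathbf X'_r\mid Q_v)\\
&\ge\eta_u+\sum_{j=2}^rH(\mathbf X'_j\mid Z_j,Q_v)\ \ge\ \eta_u+(r-1)vL.
\end{aligned}$$

With $\nu=\mu-r+1$, it follows that $\eta_u\le\min\{uL_1,(s-u)\nu L\}$. Use (17) with $u_0=n$ and the same integral comparison to get

$$\frac{\nu L_1}{L_1+\nu L}\ge\frac n{n+1}.$$

Rearranging gives the claim. ∎

## VII. Conclusion

With unequal loads, PDA-based secretive schemes can require more helper memory than necessary by a factor of order $\Lambda$. For large libraries, one profile-independent placement is within a factor of two, plus one library, of the optimal memory. For one busy helper among many equally loaded ones, and $N\ge K$, the limiting file-wise trade-off is $L_1+L_2(N/M+L_2/L_1-1)^+$.

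Our schemes do not improve on [4] at every point, for instance when the loads are equal. Their subpacketization is also at least exponential in $\Lambda$, so they do not replace PDAs when files are short. We leave open whether the factor of two can be removed, and whether Theorem 4 holds without the file-wise assumption.
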